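# The price of covariance weighting in local linear estimation of the mean function of spatio-temporal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatio-temporal observations are usually correlated, and it is natural to weight a local linear fit of their mean by the inverse covariance matrix. This is the third step of the procedure of Yang and Qiu (2022). We ask what that step would deliver if the covariance were known. Suppose that there are $n$ time points with $m$ uniformly distributed planar locations at each, that the errors include measurement error and are weakly dependent in time, and that the spatial covariance has two bounded derivatives. With the Epanechnikov kernel and spatial bandwidth $h$, weighting multiplies the usual error bound by $(1+mh^4)^{1/3}$. We construct covariances that attain this factor whenever it diverges. For stationary covariances the exponent is $1/4$, and it is attained by the spatial bias. At bandwidths of order $n^{-1/5}$, the worst-case error over the first class is therefore of order $(m/n^2)^{1/3}$ once $m\gg n^{4/5}$, whereas ignoring the covariance gives the minimax rate $n^{-2/5}$. We also give two examples of inconsistency under the Gaussian covariance function. In one of them, which has no measurement error and one more densely sampled time point, no bandwidths with $mh^2\ge\log n$ in the usual range restore consistency.

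**Keywords** Covariance weighting · Inconsistency · Infill asymptotics · Local smoothing · Lower bound · Spatio-temporal data

## 1 Introduction

Monitoring networks and remote sensors record many locations at every time point, and neighbouring records are correlated. When the mean surface is estimated by local smoothing, one expects a good description of this correlation to improve the estimate. This paper determines what happens to a standard covariance-weighted smoother when the description is exact.

Weighted kernel estimating equations go back to Severini and Staniswalis (1994). For clusters of bounded size, Lin and Carroll (2000) showed that such equations generally perform best when the correlation is ignored. Chen and Jin (2005) proposed inverting only the part of the covariance matrix that belongs to the smoothing window. Different constructions that do gain from the correlation were given by Wang (2003) and Martins-Filho and Yao (2009). In these results the weights affect constants and leave the rate unchanged.

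For spatio-temporal data, Yang and Qiu (2022) compute an unweighted local linear estimate, smooth the residual products to estimate the covariance, and then refit the mean using the covariance matrix of the window. Their Theorem 1 gives the final estimate the rate
$$r_n=h_t^2+h_s^2+(nh_t)^{-1/2},$$
where $h_t$ and $h_s$ are the temporal and spatial bandwidths. It places no upper limit on the number of locations.

A related literature treats global generalized least squares under spatial infill. There, a misspecified mean can move the limit of the estimator in a way that depends on the smoothness of the errors (Bolin and Wallin 2025; Bolin 2026). Those results concern fixed regressors on a fixed domain. In local smoothing the misspecification vanishes with the bandwidth, so they do not decide whether it is harmless.

The most that can be gained by improving the second step of Yang and Qiu (2022) is the true covariance. We show that the third step then cannot improve the worst-case rate, and we find exactly how much it can lose. With measurement error and a twice differentiable spatial covariance, the rate $r_n$ is guaranteed if and only if $mh_s^4$ is bounded. Beyond this point the worst-case error grows with the number of locations, and eventually diverges. The result extends to smoother covariances, and to every weight matrix that is independent of the errors and correct up to constant factors. It also identifies the order of the smallest ridge that removes the loss. We know of no earlier result showing that correct covariance weighting changes the rate of this estimator.

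Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds. Section 4 contains two examples with the Gaussian covariance function, and Sect. 5 closes with some remarks. All proofs are in the Appendix.

## 2 Covariance-weighted local smoothing of spatio-temporal data

We describe the model in Sect. 2.1, the estimator in Sect. 2.2, and the bandwidths and weight matrices in Sect. 2.3.

### 2.1 The regression model

Let $\Omega\subset\mathbb R^2$ be a compact set of area one, and let $t_i=i/n$. The observations are
$$y(t_i,s_{ij})=\lambda(t_i,s_{ij})+\varepsilon_0(t_i,s_{ij})+\varepsilon_1(t_i,s_{ij}),\qquad i\le n,\ j\le m. \tag{1}$$
At each time the $m$ locations are independent and uniform on $\Omega$. They are independent of the errors, and their dependence across time is arbitrary, so fixed and moving networks are both covered. The mean belongs to the class $\Lambda$ of twice continuously differentiable functions whose Hessian has operator norm at most one.

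Both error components have mean zero. The measurement errors $\varepsilon_1$ have variance one and are independent of each other and of the field $\varepsilon_0$. Write $V$ for the covariance of $\varepsilon_0$, and $V_i(s,s')$ for its spatial covariance at time $t_i$. Fix an integer $\nu\ge1$ and a constant $C_0\ge1$. The class $\mathcal V_\nu$ is defined by two conditions.

**(V1)** The partial derivatives of each $V_i$ of total order $0,\dots,2\nu$ are continuous and bounded by one on $\mathbb R^2\times\mathbb R^2$.

**(V2)** $\operatorname{Var}(\sum_iL_i)\le C_0\sum_i\operatorname{Var}(L_i)$ whenever each $L_i$ is a linear combination of values of $\varepsilon_0(t_i,\cdot)$.

In the subclass $\mathcal V_\nu^{\rm st}$, each $V_i$ depends only on $s-s'$. Condition (V2) holds, for some $C_0$, for Gaussian fields with summable strong mixing coefficients in time (Kolmogorov and Rozanov 1960).

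The case $\nu=1$ is the spatial smoothness used by Yang and Qiu (2022). They also require smoothness in the two time arguments. We omit this, because mixing forces a fixed covariance function in rescaled time to vanish for $t\ne t'$, and continuity then makes it vanish everywhere.

### 2.2 The weighted estimator

We estimate $\lambda(t,0)$, where $0<t<1$ and the origin is an interior point of $\Omega$. Let $D$ be the open unit disc, and put
$$z_i=\frac{t_i-t}{h_t},\qquad x_{ij}=\frac{s_{ij}}{h_s},\qquad \kappa_i=(1-z_i^2)^{1/2},\qquad k(x)=(1-|x|^2)^{1/2}.$$
The window consists of the pairs $(i,j)$ with $|z_i|<1$ and $x_{ij}\in D$. The Epanechnikov weight of such a pair is proportional to $\kappa_i^2k(x_{ij})^2$. Sums over $i$ and $j$ are taken over the window, and integrals in $x$ over $D$.

For a function $F(z,x)$, let $[F]$ be the vector with entries $\kappa_ik(x_{ij})F(z_i,x_{ij})$, and define $[y]$ in the same way from the data. For a positive definite matrix $S$ indexed by the window, put $\|a\|_S^2=a^TS^{-1}a$. Define
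$$T_S(F)=\widehat p(0,0),\qquad \widehat p=\arg\min_{p\ {\rm affine}}\big\|[F]-[p]\big\|_S,\qquad \widehat\lambda_S=T_S(y). \tag{2}$$
With $S=I$, this is the initial estimate (4) of Yang and Qiu (2022). With $S$ equal to the estimated covariance matrix of the window, it is their final estimate (7), whose Moore–Penrose inverses restrict the calculation to the window.

Bias and variance are always conditional on the locations. The risk is
$$R_n(S,V)=\sup_{\lambda\in\Lambda}\Big[E\big\{(\widehat\lambda_S-\lambda(t,0))^2\mid\text{locations}\big\}\Big]^{1/2}.$$

### 2.3 Bandwidths and weight matrices

Put $N=nh_t$ and $M=mh_s^2$. We use the bandwidth conditions of Theorem 1 in Yang and Qiu (2022):
$$h_t\to0,\qquad h_s\to0,\qquad N\to\infty,\qquad \log n=O(M). \tag{3}$$
Let $\Gamma$ be the covariance matrix of $\varepsilon_0$ in the window. We consider matrices $S$ that do not depend on the errors and satisfy
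$$B^{-1}(\Gamma+\rho I)\preceq S\preceq B(\Gamma+\rho I), \tag{4}$$
where $B\ge1$ is fixed and $\rho=\rho_n\ge1$. The true covariance corresponds to $B=\rho=1$. Taking $B>1$ allows an accurate estimate from independent data, and taking $\rho>1$ adds a ridge.

## 3 Statistical properties

The loss caused by weighting is measured by
$$Q=\Big(1+\frac{mh_s^{2\nu+2}}{\rho}\Big)^{1/\mu},\qquad \mu=\begin{cases}2\nu+1&\text{for }\mathcal V_\nu,\\ 2\nu+2&\text{for }\mathcal V_\nu^{\rm st}.\end{cases} \tag{5}$$
Note that $Q\le(1+M)^{1/3}$. Covariances may depend on $n$ unless stated otherwise, and $c,C$ denote positive constants that do not. We write $|p|$ for the Euclidean norm of the coefficients of an affine function. For a bounded function $u$ on $D$, put
$$\mathcal E_i(u)=\iint u(x)u(x')V_i(h_sx,h_sx')\,dx\,dx'.$$

The first lemma deals with the random locations. The second limits how badly conditioned the fit can be, and the third turns bad conditioning into bias.

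**Lemma 1** *Assume (3) and $V\in\mathcal V_\nu$. Let $u_i$ be bounded functions on $D$, and let $u$ be the vector with entries $u_i(x_{ij})$. For large $n$, the sum of these entries has mean $M\sum_i\int u_i$ and standard deviation at most $\sum_i(M\int u_i^2)^{1/2}$. Under (4),*
$$E(u^TSu)\le C\sum_i\Big\{\rho M\int u_i^2+M^2\mathcal E_i(u_i)\Big\}. \tag{6}$$

**Lemma 2** *Assume (3) and (4). For $V$ in either class, with the corresponding $Q$,*
$$\sup_{p\ne0\ {\rm affine}}\frac{|p|}{\|[p]\|_S}=O_p\Big(Q\sqrt{\frac{\rho}{NM}}\Big).$$

**Lemma 3** *In addition to the assumptions of Lemma 2, let $g(z,x)$ be $|x|^2$ or $z^2$. Let $\theta\in\{0,1\}$ and $\delta,\eta>0$, and put*
$$F_i(x)=k(x)\{1+\theta x_1-\delta g(z_i,x)\}.$$
*Suppose that the following two conditions hold.*

*(a) There are centred variables $\zeta_i$ such that the pairs $(\zeta_i,\varepsilon_0(t_i,\cdot))$ are independent over $i$, and the functions $f_i(x)=E\{\zeta_i\varepsilon_0(t_i,h_sx)\}$ satisfy*
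$$\int(F_i-f_i)^2\le\eta^2,\qquad E\zeta_i^2\le M\eta^2/\rho.$$

*(b) There are functions $u_i$, bounded by a constant $U$, with $\mathcal E_i(u_i)=0$ and*
$$\sum_i\kappa_i\int u_i(x)k(x)p(z_i,x)\,dx=\begin{cases}0,&p=x_1,\ x_2\text{ or }z,\\ N,&p=g.\end{cases}$$

*Then for every $\epsilon>0$ there is a constant $A_\epsilon$, depending only on $\epsilon,U,B,C_0$, such that $\delta\ge A_\epsilon\eta$ implies*
$$\liminf_n P\{T_S(g)\ge 2/(9\delta)\}\ge1-\epsilon.$$

**Theorem 1** *Consider model (1) and the estimator (2), and assume (3) and (4).*

*(i) For every sequence of covariances in $\mathcal V_\nu$ or $\mathcal V_\nu^{\rm st}$, with the corresponding $Q$,*
$$R_n(S,V)=O_p(Qr_n),\qquad R_n(I,V)=O_p(r_n).$$

*(ii) Let $\mu=2\nu+1$ and $Q\to\infty$. For every $\epsilon>0$ there are $c>0$ and a sequence of Gaussian fields, independent over time and with covariances in $\mathcal V_\nu$, such that every $S$ satisfying (4) has*
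$$\liminf_nP\{R_n(S,V)\ge cQr_n\}\ge1-\epsilon.$$

*(iii) Let $\mu=2\nu+2$ and $Q\to\infty$. For every $\epsilon>0$ there are $c>0$ and a sequence of isotropic Gaussian fields, independent and identically distributed over time and with covariances in $\mathcal V_\nu^{\rm st}$, such that for $\lambda=|s|^2/2$ and every $S$ satisfying (4),*
$$\liminf_nP\{\operatorname{bias}(\widehat\lambda_S)\ge cQh_s^2\}\ge1-\epsilon.$$

The covariances in Theorem 1 change with $n$. For $\nu=1$, a single covariance is almost as unfavourable.

**Theorem 2** *Assume (3) and (4) with $\rho=1$. Suppose that $mh_s^4\to\infty$, and let $a_n\to\infty$. There is a Gaussian field, independent and identically distributed over time, with covariance in $\mathcal V_1$ and spatial covariance not depending on $n$, that has the following property. For $\lambda=|s|^2/2$, along a subsequence,*
$$P\big\{\operatorname{bias}(\widehat\lambda_S)\ge(mh_s^4)^{1/3}h_s^2/a_n\big\}\to1.$$

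Lemma 3 explains these results. If the field can imitate the function $k(1-\delta g)$, then the weighted fit treats that function as noise. It can no longer separate $1$ from $\delta g$, and it reports the curvature $g$ as an intercept of order $1/\delta$. A smooth field cannot reproduce the square-root singularity of $k$ at the edge of the window. This sets the smallest useful $\delta$, and hence the exponent in (5).

Theorem 1 also holds along subsequences. Thus the rate $r_n$ is guaranteed over $\mathcal V_\nu$ if and only if
$$mh_s^{2\nu+2}=O(\rho). \tag{7}$$
The same is true over $\mathcal V_\nu^{\rm st}$ when $r_n=O(h_s^2)$.

No estimator can improve on $n^{-2/5}$ over either class. To see this, take Gaussian errors with $\varepsilon_0(t_i,s)=\xi_i$ independent standard normal, and a mean that depends only on time. The data are then a randomization of the values $\lambda(t_i)+\xi_i$. The pointwise minimax rate for that univariate problem is $n^{-2/5}$ (Tsybakov 2009, Sect. 2.5). Table 1 combines this classical bound with Theorem 1.

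**Table 1** Worst-case risk for $\nu=1$ and $h_t\asymp h_s\asymp n^{-1/5}$, with $m\gtrsim n^{2/5}\log n$

| Weights and class | Order of the risk | Rate $n^{-2/5}$ holds | Risk tends to 0 |
|---|---|---|---|
| $S=I$, either class | $n^{-2/5}$ | always | always |
| True covariance, $\mathcal V_1$ | $n^{-2/5}+(m/n^2)^{1/3}$ | iff $m=O(n^{4/5})$ | iff $m=o(n^2)$ |
| True covariance, $\mathcal V_1^{\rm st}$ | $n^{-2/5}+(m/n^{12/5})^{1/4}$ | iff $m=O(n^{4/5})$ | iff $m=o(n^{12/5})$ |

## 4 Two examples with the Gaussian covariance function

The failure is not confined to specially constructed covariances. In this section the errors are Gaussian and independent over time, $S$ is their true covariance matrix, and
$$V_i(s,s')=\exp(-|s-s'|^2/2). \tag{8}$$

The first example keeps the measurement error and uses the biweight kernel in space. This kernel meets the conditions of Yang and Qiu (2022), but its square root is a polynomial on $D$.

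**Theorem 3** *In (2), replace $k(x)$ by $1-|x|^2$. Assume (1), (3), (8) and $M/\log n\to\infty$. Suppose that $mh_s^{2J+2}\to\infty$ and $mh_s^{2J+4}\to0$ for an integer $J\ge4$, and put $q=\lfloor J/2\rfloor$. Then, for $\lambda=|s|^2/2$,*
$$\operatorname{bias}(\widehat\lambda_S)\ \xrightarrow{\ p\ }\ \frac{(q-1)(3q+2)}{4q+2}.$$

For instance, if $h_s=n^{-1/5}$ and $n^2\ll m\ll n^{12/5}$, the bias tends to $4/5$. The limit is unbounded in $J$.

The second example returns to the Epanechnikov kernel. It has no measurement error, as in the simulations of Yang and Qiu (2022). The numbers of locations are unequal but of the same order, as their theory allows.

**Theorem 4** *For every $\gamma>0$ there is an integer $A$ with the following property. Assume (8) and $\varepsilon_1=0$. Let $n$ be even and $t=1/2$. Suppose that there are $Am$ locations at time $t$ and $m\ge n^\gamma$ locations at every other time. Let $\lambda=\exp(-|s|^2/2)$. Then, for all bandwidths satisfying (3) and $M\ge\log n$,*
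$$E\big\{(\widehat\lambda_S-\lambda(t,0))^2\mid\text{locations}\big\}\ge\tfrac12-o_p(1).$$

Here the densely sampled time point dominates the fit, and the averaging over time is lost. In both examples the estimator is conditionally normal, so it is inconsistent. The unweighted estimator keeps the rate $r_n$ in both.

## 5 Concluding remarks

Better covariance estimation cannot improve the worst-case rate of the three-step procedure, and an accurate covariance can make that rate much worse. In the presence of measurement error, (7) gives two remedies when $\nu=1$. One can keep $h_s=O(m^{-1/4})$, or add a ridge of order $mh_s^4$. When $mh_s^4\to\infty$, no ridge of smaller order guarantees the rate.

Our results concern weight matrices that do not depend on the errors. They make no claim about the kernel covariance estimate of Yang and Qiu (2022), which is computed from the same data and need not satisfy (4). Theorem 1 is a worst-case statement, and the behaviour under a fixed Matérn covariance remains to be determined. We have also not proved a stationary version of Theorem 2.

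## Appendix: Proofs

Throughout, $n$ is large and $h=h_s$. The window contains at most $3N$ time points. Let $M_i$ be the number of locations in the window at time $t_i$. By (3), the binomial Chernoff bound and a union bound,
$$P\big(\max_iM_i\le CM\big)\to1. \tag{9}$$
We repeatedly use the identity $\|a\|_S=\sup_{u\ne0}u^Ta/(u^TSu)^{1/2}$.

### A.1 Proof of Lemma 1

Each $x_{ij}$ has density $h^2$ on $D$. At a fixed time the locations are independent, so $\sum_ju_i(x_{ij})$ has mean $M\int u_i$ and variance at most $M\int u_i^2$. Standard deviations are subadditive, which proves the first claim.

By (V2),
$$u^T\Gamma u\le C_0\sum_i\sum_{j,j'}u_i(x_{ij})u_i(x_{ij'})V_i(s_{ij},s_{ij'}).$$
For each $i$, the terms with $j=j'$ have total expectation at most $M\int u_i^2$. The other terms have total expectation $m(m-1)h^4\mathcal E_i(u_i)\le M^2\mathcal E_i(u_i)$. Now use (4) and $\rho\ge1$. ∎

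### A.2 Proof of Lemma 2

Let $\chi$ be the $(\nu+1)$th derivative of a nonzero smooth function of constant sign with compact support in $(1,2)$. Integration by parts shows that $\int\chi(v)\sqrt v\,dv\ne0$. Scale $\chi$ so that this integral is one.

Put $d=d_0/Q$, where $d_0\le1/4$ is a small constant. In polar coordinates $(r,\phi)$, define
$$u^0=r^{-1}\chi\{(1-r)/d\},\qquad u^1=u^0\cos\phi,\qquad u^2=u^0\sin\phi,\qquad u^3=zu^0.$$
We use the same symbols for their vectors of values in the window. Let $(p_0,\dots,p_3)=(1,x_1,x_2,z)$, and let $H$ be the matrix with entries $H_{ab}=(u^a)^T[p_b]$.

Substituting $r=1-dv$ gives
$$\int u^0k=2\sqrt2\,\pi d^{3/2}\{1+O(d)\},\qquad \int u^1kx_1=\int u^2kx_2=\sqrt2\,\pi d^{3/2}\{1+O(d)\}.$$
The mixed angular integrals vanish, and $N^{-1}\sum_i\kappa_i(1,z_i,z_i^2)\to(\pi/2,0,\pi/8)$. For small $d_0$, the matrix $EH/(NMd^{3/2})$ is therefore within $o(1)$ of a diagonal matrix whose diagonal entries are bounded away from zero.

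By Lemma 1, each entry of $H$ has standard deviation at most $CNM^{1/2}d$. Since $Md\to\infty$, the operator norm of the inverse satisfies
$$\|H^{-1}\|=O_p\{(NMd^{3/2})^{-1}\}. \tag{10}$$

We next show that
$$\mathcal E_i(u^a)\le Ch^{2\nu}d^{\mu+1}. \tag{11}$$
For $\mathcal V_\nu$, write both integrals in polar coordinates. The Jacobians cancel the factors $r^{-1}$. Integrating by parts $\nu$ times in each radial variable and using (V1) gives the bound $Cd^2(hd)^{2\nu}$, which is (11).

For $\mathcal V_\nu^{\rm st}$, the Fourier transform of $u^a$ in $x$ satisfies
$$|\widehat{u^a}(\xi)|\le2\pi\Big|\int\chi\{(1-r)/d\}J_l(|\xi|r)\,dr\Big|,$$
where $J_l$ is the Bessel function of order $l=0$ or $1$. Every derivative of $J_l(y)$ is $O(y^{-1/2})$, and $r\ge1/2$ on the support. Integration by parts gives the bound $Cd(d|\xi|)^q|\xi|^{-1/2}$ for both $q=\nu$ and $q=\nu+1$. The geometric mean of these two bounds is $Cd^{\nu+3/2}|\xi|^\nu$. By (V1), the spectral measure $\Phi_i$ of $V_i$ has a bounded moment of order $2\nu$. Hence
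$$\mathcal E_i(u^a)=\int|\widehat{u^a}(h\omega)|^2\,\Phi_i(d\omega)\le Ch^{2\nu}d^{2\nu+3},$$
which is (11) again.

By (5), (6) and (11),
$$E\{(u^a)^TSu^a\}\le CNMd\,(\rho+Mh^{2\nu}d^\mu)\le C\rho NMd.$$
Finally, every affine $p$ satisfies
$$|p|\le\|H^{-1}\|\Big\{\sum_a(u^a)^TSu^a\Big\}^{1/2}\|[p]\|_S.$$
The lemma follows from (10) and Markov's inequality. ∎

### A.3 Proof of Lemma 3

Put $e=[1+\theta x_1-\delta g]$, and write $e=e'+e''$ with $e''_{ij}=\kappa_if_i(x_{ij})$. Condition (a) gives $E|e'|^2\le3NM\eta^2$. It also gives, for every vector $a$,
$$|a^Te''|=\Big|\operatorname{Cov}\Big(\sum_i\kappa_i\zeta_i,\ \sum_{i,j}a_{ij}\varepsilon_0(t_i,s_{ij})\Big)\Big|\le(3NM\eta^2/\rho)^{1/2}(a^T\Gamma a)^{1/2}.$$
By (4), it follows that
$$E\|e\|_S^2\le CNM\eta^2/\rho. \tag{12}$$

Let $\Pi$ be the projection onto the orthogonal complement of $[x_1],[x_2],[z]$ in the inner product of $\|\cdot\|_S$. Write $\Pi[g]=[g]-[p_*]$, where $p_*$ is a linear combination of $x_1,x_2,z$, and put $b=\|\Pi[g]\|_S$. Since
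$$\|[p_*]\|_S\le\|[g]\|_S=O_p\{(NM/\rho)^{1/2}\},$$
Lemma 2 gives $|p_*|=O_p(Q)$.

Let $u$ be the vector defined by (b). By Lemma 1, $u^T[g]$ has mean $NM$, while $u^T[x_1]$, $u^T[x_2]$ and $u^T[z]$ have mean zero. All four have standard deviation $O(NM^{1/2})$. Because $Q=O(M^{1/3})$,
$$u^T\Pi[g]=NM+O_p(QNM^{1/2})=NM\{1+o_p(1)\}.$$
Moreover, $b\ge u^T\Pi[g]/(u^TSu)^{1/2}$, and $E(u^TSu)\le C\rho NM$ by (6).

Apply Markov's inequality to this last bound and to (12). We obtain a constant $A_\epsilon$ such that, with probability at least $1-\epsilon-o(1)$, we have $b>0$ and
$$\|e\|_S\le A_\epsilon\eta b/2\le\delta b/2.$$
Since $\Pi[1]=\delta\Pi[g]+\Pi e$, the partial regression formula gives, on this event,
$$T_S(g)=\frac{\langle\Pi[1],\Pi[g]\rangle_S}{\|\Pi[1]\|_S^2}\ge\frac{\delta b^2/2}{(3\delta b/2)^2}=\frac2{9\delta}.\qquad∎$$

### A.4 Proof of Theorem 1

**Part (i).** Let $X$ have columns $[1],[x_1],[x_2],[z]$. Put $G=X^TS^{-1}X$ and $v=S^{-1}XG^{-1}e_1$, where $e_1=(1,0,0,0)^T$. Then $\widehat\lambda_S=\sum w_{ij}y(t_i,s_{ij})$ with $w_{ij}=\kappa_ik(x_{ij})v_{ij}$. By (4) and Lemma 2,
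$$|w|^2\le|v|^2\le\frac B\rho\,v^TSv=\frac B\rho\,e_1^TG^{-1}e_1=O_p\Big(\frac{Q^2}{NM}\Big).$$

The estimator reproduces affine functions. On the event in (9), its absolute bias is therefore at most $C(h_t^2+h_s^2)(NM)^{1/2}|w|$. By (V1) and (V2), its variance is at most
$$|w|^2+C_0\sum_i\Big(\sum_j|w_{ij}|\Big)^2\le CM|w|^2.$$
This proves the first bound.

If $S=I$, Lemma 1 shows that $X^TX/(NM)$ has a positive definite limit in probability. Hence $|w|^2=O_p\{(NM)^{-1}\}$, and the second bound follows in the same way. This argument also covers the unweighted estimator in Sect. 4, since extra observations only increase $X^TX$.

**A preliminary for the lower bounds.** The matrix $(N^{-1}\sum_i\kappa_iz_i^{a+b})_{0\le a,b\le2}$ has a positive definite limit. Hence, for $0<\delta\le1/2$, there are uniformly bounded numbers $\alpha_i,\beta_i$ with
$$N^{-1}\sum_i\kappa_i\alpha_i(1,z_i)=(1,0),\qquad N^{-1}\sum_i\kappa_i\beta_i(1,z_i,z_i^2)=(\delta,0,1). \tag{13}$$

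**Part (ii).** Choose a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. With $r=|x|$, put
$$\psi_0=\varphi(1-r),\qquad \psi_l=\varphi\{2^l(1-r)\}-\varphi\{2^{l-1}(1-r)\}\quad(l\ge1).$$
At most three of these functions have a given point in their support. On the annulus $\mathcal A=\{1/4\le r\le1/2\}$, we have $\psi_0=1$ and all the others vanish.

Take $F_i$ as in Lemma 3, with $\delta\le1/2$, and extend $F_i\psi_l$ by zero outside $D$. For times outside the window, replace $z_i^2$ by one. The derivatives of $F_i\psi_l$ of order $q$ are $O(2^{l(q-1/2)})$.

Let $L=\lceil\log_2Q\rceil$. With independent standard normal variables $\xi_i,\xi_{il}$, define
$$\varepsilon_0(t_i,s)=\tfrac12\xi_i+c_1h^\nu\sum_{l=0}^L2^{l(1/2-\nu)}\xi_{il}\,(F_i\psi_l)(s/h). \tag{14}$$
A derivative of order $q$ of the coefficient of $\xi_{il}$ is at most $Cc_1(h2^{-l})^{\nu-q}$ in absolute value. The covariance of the sum in (14) therefore has all derivatives up to total order $2\nu$ bounded by $Cc_1^2$. Choose $c_1$ so that this is at most $1/2$. Then $V\in\mathcal V_\nu$.

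For condition (a), take $\zeta_i=c_1^{-1}h^{-\nu}\sum_{l\le L}2^{l(\nu-1/2)}\xi_{il}$. Then $f_i=F_i\,\varphi\{2^L(1-r)\}$. Since $Q\to\infty$, we have $Q^{2\nu+1}\asymp Mh^{2\nu}/\rho$, and so
$$\int(F_i-f_i)^2\le CQ^{-2},\qquad E\zeta_i^2\le Ch^{-2\nu}Q^{2\nu-1}\le CMQ^{-2}/\rho.$$
Thus (a) holds with $\eta=C/Q$, where $C$ does not depend on $\delta$.

For condition (b), note that $\mathcal E_i(u)=0$ whenever $u$ is supported on $\mathcal A$ and orthogonal to $1$ and $F_i$. The functions $1,k,kx_1,kx_2,k|x|^2$ are linearly independent on $\mathcal A$. We can therefore prescribe bounded values for the integrals of $u$ against them while keeping $u$ bounded. In both cases below the bound on $u_i$ is uniform in $\delta$, so we may set $\delta=A_\epsilon\eta$.

*Case 1: $g=|x|^2$ and $\theta=0$.* Choose a radial $u$ on $\mathcal A$ whose integrals against $(1,k,kg)$ are $(0,\delta,1)$. It is orthogonal to $1$ and $F_i$, and $u_i=\alpha_iu$ satisfies (b) by (13). For $\lambda=|s|^2/2$ the bias is $h^2T_S(g)/2$. On the event of Lemma 3, this is at least $cQh_s^2$.

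*Case 2: $g=z^2$ and $\theta=1$.* Choose $u_i$ on $\mathcal A$ whose integrals against $(1,k,kx_1,kx_2)$ are $\beta_i(0,1,\delta z_i^2-1,0)$. It is orthogonal to $1$ and $F_i$, and (b) follows from (13). Put $W_i=\sum_jw_{ij}$. On the event of Lemma 3,
$$\sum_iW_iz_i^2=T_S(g)\ge cQ.$$
For the mean $\lambda(t',s)=(t'-t)^2/2$, the bias is then at least $cQh_t^2$. The terms $\xi_i/2$ in (14) alone contribute $\frac14\sum_iW_i^2$ to the variance. By the Cauchy–Schwarz inequality, this is at least $cQ^2/N$.

For each $n$, use Case 1 if $h_s^2\ge r_n/2$, and Case 2 otherwise. This proves (ii).

**Part (iii).** Take $g=|x|^2$, $\theta=0$ and $F=k(1-\delta g)$. For a radial function $f$, write $\widehat f(\omega)=\int f(x)J_0(\omega|x|)\,dx$. Then
$$\widehat k(\omega)=2\pi\,\frac{\sin\omega-\omega\cos\omega}{\omega^3},\qquad \widehat{kg}=-\widehat k''-\frac{\widehat k'}\omega=\widehat k+\frac{3\widehat k'}\omega.$$
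Both transforms are $O(\omega^{-2})$ at infinity.

The first positive zero $\omega_*=4.493\ldots$ of $\widehat k$ is simple, so $\widehat{kg}(\omega_*)\ne0$. By the implicit function theorem, for small $\delta$ the transform $\widehat F$ has a zero $\omega(\delta)$, with $\omega(\delta)\to\omega_*$ as $\delta\to0$. Both $J_0$ and $J_1$ are negative on $(3.84,5.52)$. Hence
$$\tau=\omega(\delta)J_1(\omega(\delta))/J_0(\omega(\delta))$$
stays in a compact subset of $(0,\infty)$ for small $\delta$.

We use the classical Dini expansion (Watson 1944, Chap. 18). Let $\omega_1<\omega_2<\cdots$ be the positive roots of $\omega J_1(\omega)=\tau J_0(\omega)$. The functions $J_0(\omega_l|x|)$ form a complete orthogonal system among the radial functions in $L^2(D)$. Uniformly for $\tau$ in compact subsets of $(0,\infty)$, we have $\omega_l\asymp l$, and the squared norms are $\pi\{J_0(\omega_l)^2+J_1(\omega_l)^2\}\asymp1/l$.

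By construction, $\omega(\delta)=\omega_{l_0}$ for some $l_0$. Therefore
$$F=\sum_{l\ne l_0}b_lJ_0(\omega_l|x|),\qquad |b_l|\le C/l.$$

Let $L=\lceil Q\rceil$ and $\sigma_l^2=c_2h^{2\nu}L^{-1}l^{-2\nu}$. Let $Z_{il}$ be independent centred Gaussian fields with covariances $J_0(\omega_l|x-x'|)$. The spectral measure of $Z_{il}$ is uniform on the circle of radius $\omega_l$. With sums over $l\le L$, $l\ne l_0$, put
$$\varepsilon_0(t_i,s)=\sum_l\sigma_lZ_{il}(s/h),\qquad \zeta_i=\sum_l\frac{b_l}{\sigma_l}Z_{il}(0).$$
For small $c_2$ we have $\sum_l\sigma_l^2(1+\omega_l/h)^{2\nu}\le1$, so $V\in\mathcal V_\nu^{\rm st}$.

The function $f_i$ is the $L$th partial sum of the expansion of $F$. Since $Q^{2\nu+2}\asymp Mh^{2\nu}/\rho$,
$$\int(F-f_i)^2\le C\sum_{l>L}l^{-3}\le CQ^{-2},\qquad E\zeta_i^2\le Ch^{-2\nu}L^{2\nu}\le CMQ^{-2}/\rho.$$
So (a) holds with $\eta=C/Q$, uniformly for small $\delta$.

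Finally, put $u(x)=J_0(\omega_{l_0}|x|)/\widehat{kg}(\omega_{l_0})$ on $D$. This function is radial and uniformly bounded, and $\int ukg=1$. By orthogonality,
$$\mathcal E_i(u)=\sum_{l\le L,\ l\ne l_0}\sigma_l^2\,\widehat u(\omega_l)^2=0.$$
Thus $u_i=\alpha_iu$ satisfies (b). Lemma 3 with $\delta=A_\epsilon\eta$ gives a bias of at least $h^2/(9\delta)\ge cQh^2$, with the required probability. ∎

### A.5 Proof of Theorem 2

We use Case 1 of the construction (14), with $\nu=1$ and $F=k(1-\delta|x|^2)$. First replace $F\psi_0$ by
$$\{1+(F-1)\varphi(Qr)\}\psi_0.$$
Near the origin, $F-1=O(r^2)$ and $\nabla F=O(r)$, so the derivatives up to order two remain uniformly bounded. The new function is constant for $r\le1/(4Q)$ and unchanged for $r\ge1/(2Q)$. The squared approximation error in (a) is still $O(Q^{-2})$. After decreasing $c_1$ if necessary, the covariance of the sum in (14) again has derivatives up to order two bounded by $1/2$.

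Choose $n_1<n_2<\cdots$, and write $h_{(j)}$ and $Q_{(j)}$ for the values of $h$ and $Q$ at $n_j$. We make the choice so that
$$Q_{(j)}\ge2\cdot4^j,\qquad a_{n_j}\ge9\cdot4^j,\qquad h_{(j+1)}\le h_{(j)}/(4Q_{(j)}).$$
Let $Y_j$ be the modified sum in (14) for $n=n_j$ and $\delta=4^j/Q_{(j)}$. Take these fields independent of each other and of a standard normal $\xi$. At each time, let $\varepsilon_0$ be an independent copy of
$$\xi/2+\sum_{j\ge1}2^{-j}Y_j.$$
The series of covariances converges uniformly together with its first two derivatives, and $V\in\mathcal V_1$.

Consider $n=n_j$. The earlier fields are constant on the window, and the later ones vanish on $h_{(j)}\mathcal A$. Hence the test function of Case 1 still satisfies (b). Multiplying $\zeta_i$ by $2^j$ gives (a) with $\eta=C2^j/Q_{(j)}$.

Since $\delta/\eta\to\infty$, Lemma 3 applies for every $\epsilon$. With probability tending to one, the bias is at least $Q_{(j)}h_{(j)}^2/(9\cdot4^j)$, which proves the claim. ∎

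### A.6 Proof of Theorem 3

The argument is a flat-limit expansion of the kind studied by Barthelmé and Usevich (2021). For multi-indices $\alpha$, put $e_\alpha(s)=e^{-|s|^2/2}s^\alpha/\sqrt{\alpha!}$. Then
$$V_i(s,s')=\sum_\alpha e_\alpha(s)e_\alpha(s'). \tag{15}$$
For a polynomial $F$, let $c_\alpha(F)$ be $\sqrt{\alpha!}$ times the coefficient of $s^\alpha$ in $e^{|s|^2/2}F(s)$. Put
$$\langle F,F'\rangle_J=\sum_{|\alpha|\le J}c_\alpha(F)c_\alpha(F').$$

Let $P_i$ be the matrix with entries $e_\alpha(s_{ij})$, $|\alpha|\le J$. Since $M/\log n\to\infty$, Bernstein's inequality and a union bound show that the moments $M^{-1}\sum_jx_{ij}^\alpha$, $|\alpha|\le2J$, converge in probability to $\int x^\alpha dx$, uniformly in $i$. With probability tending to one, the following therefore hold for all $i$.

- The smallest eigenvalue of $P_i^TP_i$ is at least $cMh^{2J}$, which tends to infinity.
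- The $i$th diagonal block of $S$ is $S_i=I+P_iP_i^T+\Delta_i$, where $\Delta_i\succeq0$ has trace $O(Mh^{2J+2})=o(1)$.
- If $F$ has degree at most four and bounded coefficients, its vector of values at time $t_i$ is $P_ic(F)$ plus a vector of squared norm $O(Mh^{2J+2})=o(1)$.

Now $P_i^T(I+P_iP_i^T)^{-1}P_i=I-(I+P_i^TP_i)^{-1}\to I$. For the vectors of values of two such polynomials, it follows that, uniformly in $i$,
$$F^TS_i^{-1}F'=\langle F,F'\rangle_J+o_p(1). \tag{16}$$

Multiplying $k$ by $h^2$ and rescaling the slopes does not change the intercept. We may thus take the regressors to be $\kappa_i(h^2-|s|^2)(1,s_1,s_2,z_i)$, and the mean response to be $\kappa_i(h^2-|s|^2)|s|^2/2$. By (16), parity and $\sum_i\kappa_i^2z_i=o(N)$, the Gram matrix divided by $N$ has a positive definite diagonal limit. Hence the bias converges in probability to
$$\frac{\langle|s|^2,|s|^4/2\rangle_J}{\langle|s|^2,|s|^2\rangle_J}.$$

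The coefficient of $|s|^{2l}$ in $e^{|s|^2/2}|s|^2$ is $\{2^{l-1}(l-1)!\}^{-1}$. Its coefficient in $e^{|s|^2/2}|s|^4/2$ is $l-1$ times as large. Also,
$$\sum_{a=0}^l\binom la^2(2a)!\,(2l-2a)!=4^l(l!)^2.$$
The limit is therefore
$$\frac{\sum_{l=1}^q4l^2(l-1)}{\sum_{l=1}^q4l^2}=\frac{(q-1)(3q+2)}{4q+2}.\qquad∎$$

### A.7 Proof of Theorem 4

We use two known results.

*Remez inequality* (Brudnyi and Ganzburg 1973). If $U\subset\mathbb R^2$ is a convex body, $E\subset U$ has positive area, and $P$ is a polynomial of degree at most $q$, then
$$\sup_U|P|\le\{8\operatorname{area}(U)/\operatorname{area}(E)\}^q\sup_E|P|.$$

*The $\epsilon$-net theorem* (Blumer et al. 1989). Consider the sets $\{f>0\}$, where $f$ ranges over a real vector space of measurable functions of dimension $d$. They form a class of Vapnik–Chervonenkis dimension at most $d$. There is an absolute constant $C$ such that, with probability at least $1-\epsilon$, an independent sample of size at least $C\{d+\log(1/\epsilon)\}$ meets every such set of probability greater than $1/4$.

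Let $i_0=n/2$, and let $S_i$ be the diagonal blocks of $S$. They are almost surely positive definite.

**Step 1: the ordinary time points.** We show that, with probability tending to one,
$$S_i\succeq m^{-C_1\sqrt M}I\qquad\text{for all }i\ne i_0, \tag{17}$$
where $C_1$ depends only on $\gamma$.

Since $M\ge\log n$, all these time points have $M_i\le20M$ with probability tending to one. Put $q=\lceil7\sqrt M\rceil$, so that the polynomials of degree at most $q$ form a space of dimension greater than $20M$.

Fix $i$ and condition on which locations fall in the window, with $M_i\le20M$. For each such location $j$, choose a polynomial $P_j$ of degree at most $q$ that vanishes at the other points $x_{ij'}$, has $\sup_D|P_j|=1$, and is a measurable function of those other points. The point $x_{ij}$ is uniform on $D$ and independent of $P_j$. By the Remez inequality,
$$|P_j(x_{ij})|\ge(8n^2m^2)^{-q}$$
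except with probability at most $(nm)^{-2}$. A union bound makes this hold for all $i\ne i_0$ and all $j$.

Expansion in Chebyshev polynomials on a square inside $D$ shows that the absolute values of the coefficients of $P_j$ sum to at most $C^q$. Hence
$$e^{-|s|^2/2}P_j(s/h)=\sum_\alpha c_\alpha e_\alpha(s),\qquad \sum_\alpha c_\alpha^2\le C^qq!\,h^{-2q}.$$
By (15) and the Cauchy–Schwarz inequality, every vector $a$ satisfies
$$a_j^2\,e^{-|s_{ij}|^2}P_j(x_{ij})^2\le C^qq!\,h^{-2q}\,a^TS_ia.$$
Sum over $j$, and use $h^{-2}\le m$, $q\le8\sqrt m$ and $n\le m^{1/\gamma}$. This proves (17).

**Step 2: the dense time point.** Now put $q=\lfloor c_0\sqrt{AM}\rfloor$, where $c_0$ is a small absolute constant. We show that, with probability tending to one,
$$\|kp\|_{S_{i_0}}^2\ge m^{q/2}|p|^2\qquad\text{for all affine }p(x), \tag{18}$$
where $kp$ stands for its vector of values at time $t_{i_0}$.

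Let $|p|=1$, let $P$ be a polynomial of degree less than $q$, and put $\eta=64^{-2q}/2$. Suppose that $|kp-P|\le\eta$ on at least half of $D$. On that set, the polynomial
$$(1-|x|^2)p^2-P^2$$
is bounded in absolute value by $4\eta$. Its degree is at most $2q$, so the Remez inequality bounds it by $2$ on the disc of radius two. But $|p(x)|\ge1$ at some point with $|x|=2$, and there the polynomial is at most $-3$. This is a contradiction.

Thus one of the two sets $\{\pm(kp-P)-\eta>0\}$ covers more than a quarter of $D$. These sets come from a vector space of dimension at most $q^2+3$. Also, $M_{i_0}\ge AM$ with probability tending to one. For small $c_0$, the $\epsilon$-net theorem gives, with probability tending to one,
$$\max_j|(kp-P)(x_{i_0j})|>\eta\qquad\text{for all such }p\text{ and }P. \tag{19}$$

Let $Z$ be the vector of errors at time $t_{i_0}$. Given the locations, put $\zeta=(kp)^TS_{i_0}^{-1}Z$ and $f(s)=E\{\zeta\varepsilon_0(t_{i_0},s)\}$. Then $f(hx)$ agrees with $k(x)p(x)$ at the observed points, and $E\zeta^2=\|kp\|_{S_{i_0}}^2$.

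Under (8), a directional derivative of order $q$ of the field has variance $(2q-1)!!\le2^qq!$. On the window, $f$ therefore differs from its Taylor polynomial of degree $q-1$ by at most
$$\|kp\|_{S_{i_0}}\,h^q(2^q/q!)^{1/2}.$$
Comparison with (19) gives $\|kp\|_{S_{i_0}}^2\ge\{q/(Ch^2)\}^q$. Since $q/h^2\ge c_0\sqrt m/(2h)$ and $h\to0$, this proves (18).

**Step 3: the risk.** Choose $A$ so that $c_0\sqrt A>2C_1+2$. Write the vector of means as $\lambda'+\lambda''$, where $\lambda'$ is supported at time $t_{i_0}$ and $\lambda''$ at the other times.

Let $p''$ be the affine fit (2) to $\lambda''$. Since $z_{i_0}=0$ and $\kappa_{i_0}=1$, (17) and (18) give
$$m^{q/2}T_S(\lambda'')^2\le\|[p'']\|_S^2\le\|[\lambda'']\|_S^2\le nm\cdot m^{C_1\sqrt M}.$$
Hence $T_S(\lambda'')=o_p(1)$.

On the other hand, $\lambda(t,s)=V_{i_0}(s,0)$ and the errors are independent over time. Therefore
$$T_S(\lambda')=\operatorname{Cov}\{\widehat\lambda_S,\varepsilon_0(t_{i_0},0)\}.$$
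As $\varepsilon_0(t_{i_0},0)$ has variance one, $\operatorname{Var}(\widehat\lambda_S)\ge T_S(\lambda')^2$. Since $\lambda(t,0)=1$, the conditional mean squared error is at least
$$\{1-T_S(\lambda')-T_S(\lambda'')\}^2+T_S(\lambda')^2\ \ge\ \tfrac12\{1-T_S(\lambda'')\}^2=\tfrac12-o_p(1).\qquad∎$$

## References

Barthelmé, S., Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications, 42,* 17–57.

Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM, 36,* 929–965.

Bolin, D. (2026). Operator-matched spatial regression. arXiv:2609.12094.

Bolin, D., Wallin, J. (2025). Spatial self-confounding: smoothness-related estimation bias in spatial regression models. *Biometrika*.

Brudnyi, Yu. A., Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya, 7,* 345–356.

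Chen, K., Jin, Z. (2005). Local polynomial regression analysis of clustered data. *Biometrika, 92,* 59–74.

Kolmogorov, A. N., Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and its Applications, 5,* 204–208.

Lin, X., Carroll, R. J. (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *Journal of the American Statistical Association, 95,* 520–534.

Martins-Filho, C., Yao, F. (2009). Nonparametric regression estimation with general parametric error covariance. *Journal of Multivariate Analysis, 100,* 309–333.

Severini, T. A., Staniswalis, J. G. (1994). Quasi-likelihood estimation in semiparametric models. *Journal of the American Statistical Association, 89,* 501–511.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika, 90,* 43–52.

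Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions* (2nd ed.). Cambridge: Cambridge University Press.

Yang, K., Qiu, P. (2022). A three-step local smoothing approach for estimating the mean and covariance functions of spatio-temporal data. *Annals of the Institute of Statistical Mathematics, 74,* 49–68.
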